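\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\du}{\,\mathrm{d}u}
\renewcommand{\epsilon}{\varepsilon}

\title{Sensitivity of Wardrop Equilibria:\\ Complete Laws and the Hardness of a Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For directed multi-commodity networks with continuous non-decreasing latency functions, we determine, up to limits, all the ways in which the equilibrium latencies can depend on the demand. They form the gradient of a convex function that is \emph{balanced} in the sense of cooperative games, and there is no other restriction. For finitely many demand vectors, the condition is a linear program. For polynomials with nonnegative coefficients and any fixed degree bound $p\geq1$, the same finite question is NP-hard, even up to a constant error. Under \emph{uniform} scaling of the demand, we nevertheless describe, for each $p$, all limits of total cost curves and of price of anarchy curves. When the degree is free, the price of anarchy can approximate any continuous function with values at least one on a compact set of positive demands.
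\end{abstract}

\section{Introduction and Notation}

We ask which responses to a change of demand are compatible with Wardrop's equilibrium principle \citep{wardrop}. Several laws are known that hold in every network. The latency of an origin-destination (O-D) pair is non-decreasing in its own demand \citep{hall}, and the vector of O-D latencies is a monotone map of the demand vector \citep{dn}, although one pair may gain from the traffic of another \citep{fisk}. For polynomial latency functions of degree at most $p$, \citet{englert} showed that scaling the demand of a single commodity by $1+\epsilon$ multiplies its latency and the price of anarchy (PoA) by at most $(1+\epsilon)^p$. \citet{tk} combined that argument with monotonicity to bound the changes of the total cost and of the PoA in multi-commodity networks.

Later studies treat the continuity, smoothness and shape of these functions \citep{wm,cdsa,cdsb,cdsc,wang,dambrosio}. They leave open the converse question: is the list of laws complete, and if not, what is missing? We give the following answers.

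First, for arbitrary continuous non-decreasing latency functions, we find the complete list. The O-D latencies are the gradient of the optimal value of Beckmann's program. A nonnegative function is a limit of such value functions if and only if it is convex and balanced (Theorem~\ref{thm:main}). For finitely many demand vectors, the closure of the set of possible latencies is a polyhedral cone given by a small linear program, and every point of its relative interior is attained exactly (Theorem~\ref{thm:table}).

Second, for polynomials with nonnegative coefficients and degree at most $p$, and for uniformly scaled demand, the bounds of \citet{tk} on the total cost are not complete. We give stronger ones that are (Theorem~\ref{thm:ray}), and we parametrize all limits of PoA curves (Theorem~\ref{thm:curves}). Without a degree bound, the PoA on a compact set of positive demands can have approximately any continuous shape with values at least one (Theorem~\ref{thm:any}).

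Third, these two positive answers have no efficient common generalization unless $\mathrm{P}=\mathrm{NP}$. For each fixed $p\geq1$, it is NP-hard to decide, even approximately, whether latencies given at arbitrary demand vectors come from a network of degree at most $p$ (Theorem~\ref{thm:hard}).

The question is modeled on the Sonnenschein--Mantel--Debreu theorem \citep{debreu}, and its finite version on the theorem of \citet{afriat}. It differs from inverse traffic assignment \citep{bertsimas}, where the graph is known and the edge flows are observed. \citet{ss} and \citet{kz} represent a totally balanced game by a market and by a flow problem, respectively. Here one network must represent a continuum of such games, one for each demand vector. The necessity of balancedness is an average cost argument; related conditions appear in \citet{st} and \citet{quant}.

Completeness always refers to the class of all finite directed networks. The networks we build are large, use edges of zero latency, and give each commodity its own origin and destination. Smaller classes, such as planar networks, may obey further laws.

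We write $[k]=\{1,\dots,k\}$, $s_+=\max(s,0)$ and $|d|=\sum_i d_i$. The indicator vector of a set $I$ is $\one_I$, and $\one_i=\one_{\{i\}}$. The vector $d_I$ agrees with $d$ on $I$ and is zero elsewhere. Inequalities, minima and positive parts of vectors are taken coordinatewise. Throughout, $p\geq1$ is an integer and $q=p+1$.

\section{Preliminaries}

A \emph{network} is a finite directed graph with $k$ O-D pairs, called commodities, and a continuous non-decreasing latency function $\ell_e:\Rp\to\Rp$ on each edge $e\in E$. Each commodity may use \emph{every} path from its origin to its destination, and has at least one. Polynomials always have nonnegative coefficients. A network has \emph{degree at most $p$} if $\ell_e(x)=\sum_{m=0}^p b_{em}x^m$ for all $e$. It is a \emph{BPR network of degree $p$} if only the terms $m=0$ and $m=p$ occur.

It is convenient to work in a larger class.

\begin{definition}
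A \emph{game} has a finite set $E$ of resources with latency functions as above, and a nonempty compact convex strategy set $K_i\subset\Rp^E$ for each $i\in[k]$. A load $x=\sum_i d_ia^i$ with $a^i\in K_i$ is \emph{feasible} for the demand $d\in\Rp^k$. It is an \emph{equilibrium} if each $a^i$ attains
\[
\mu_i=\min_{a\in K_i}\ \ell(x)\cdot a,\qquad\text{where }\ell(x)=(\ell_e(x_e))_{e\in E}.
\]
\end{definition}

A network is the game in which $K_i$ is the convex hull of the incidence vectors of the paths of commodity $i$. Let $L_e(x)=\int_0^x\ell_e(u)\du$ and $\Phi(x)=\sum_eL_e(x_e)$. The \emph{value} and the \emph{optimal cost} are
\[
B(d)=\min_x\Phi(x),\qquad \Copt(d)=\min_x\sum_e x_e\ell_e(x_e),
\]
where $x$ ranges over the loads feasible for $d$. Clearly $B\leq\Copt$. The next lemma is standard; see also \citet{cdsb}.

\begin{lemma}[\citealp{beckmann}]\label{lem:basic}
The equilibrium loads are the minimizers of $\Phi$. The value $B$ is convex, non-decreasing and differentiable, one-sidedly at the boundary. The equilibrium latencies are $\mu(d)=\nabla B(d)$.
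\end{lemma}
\begin{proof}
A feasible $x$ minimizes $\Phi$ if and only if $\ell(x)\cdot(x'-x)\geq0$ for all feasible $x'$. This is the equilibrium condition for the commodities with $d_i>0$, and the other strategies can be chosen freely. For an equilibrium at $d$ and any $d'\geq0$, convexity of $\Phi$ gives the first inequality in
\[
B(d)+\mu\cdot(d'-d)\leq B(d')\leq\Phi\Big(\sum_i d'_ia^i\Big).
\]
Both outer expressions have value $B(d)$ and gradient $\mu$ at $d'=d$. The remaining claims follow.
\end{proof}

The total cost at equilibrium is $C(d)=d\cdot\mu(d)$, and the PoA is $\rho(d)=C(d)/\Copt(d)$ whenever $\Copt(d)>0$. For polynomial latencies, $\Copt$ is the value for the latencies $(x\ell_e(x))'$, so it is also convex and non-decreasing. The known laws read as follows.

\begin{theorem}[\citealp{dn}]\label{thm:dn}
In every network, $(\mu(d')-\mu(d))\cdot(d'-d)\geq0$.
\end{theorem}

\begin{theorem}[\citealp{englert,tk}]\label{thm:tk}
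In a network of degree at most $p$, if $d'=(1+\epsilon)d$ with $\epsilon\geq0$, then
\[
(1+\epsilon)C(d)\leq C(d')\leq(1+\epsilon)^{p+1}C(d),\qquad
(1+\epsilon)^{-p}\leq\frac{\rho(d')}{\rho(d)}\leq(1+\epsilon)^p.
\]
\end{theorem}

Convergence of values implies convergence of latencies, by the following facts.

\begin{lemma}[\citealp{rockafellar}]\label{lem:conv}
Let $B,B_1,B_2,\dots$ be finite, convex and non-decreasing on $\Rp^k$. Then $B$ has a subgradient at every point. If $B_\nu\to B$ at all rational points, then:
\begin{enumerate}[(a)]
\item the convergence is uniform on bounded sets;
\item $\partial_iB_\nu(d)\to\partial_iB(d)$ whenever $d_i>0$ and these derivatives exist;
\item if all the functions are differentiable on $\Rb_{>0}^k$, their gradients converge uniformly on its compact subsets.
\end{enumerate}
\end{lemma}

Indeed, $d\mapsto B(d_+)$ is finite and convex on $\Rb^k$, so Theorems 23.4, 10.8 and 25.7 of \citet{rockafellar} apply. Part (b) follows by enclosing each derivative between two difference quotients.

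The \emph{sum} of several games with the same commodities has the disjoint union of their resources and the products of their strategy sets. The functions $B$, $\mu$, $C$ and $\Copt$ add under this operation.

We also need a tool for passing from games to networks. \citet{cdsb} represent congestion games by networks in which some paths are forbidden. Since we forbid none, we use an approximation. It is built on a grid that each commodity crosses in its own direction, a device also found in \citet{ssz}.

\begin{lemma}\label{lem:net}
For every game with polynomial latencies, there are acyclic networks with the same number of commodities whose values and optimal costs converge pointwise to those of the game. Each of their latency functions is zero or has the form $\alpha\ell_e(\beta x)$ with $\alpha,\beta>0$. The graphs and the numbers $\alpha,\beta$ depend only on the strategy sets, and the convergence is uniform over latency functions of bounded degree and bounded coefficients.
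\end{lemma}
\begin{proof}
All estimates below are uniform for bounded demands, degrees and coefficients. Replacing each $K_i$ by a nearby polytope with nonnegative rational vertices changes $B$ and $\Copt$ arbitrarily little. Multiplying the strategies by a common denominator $D$, and replacing $\ell_e(x)$ by $\ell_e(x/D)/D$, changes neither. By a diagonal argument, we may thus assume that $K_i$ is the convex hull of a finite set $S_i\subseteq\{0,\dots,h\}^E$.

Let $M>h$ be an integer and $N=M^2$. The inner vertices of the network are the pairs
\[
(w,z)\in\{0,\dots,N\}^k\times\{0,\dots,M\}^E.
\]
One may think of $w$ as progress and of $z$ as a stock of tokens. The following edges are present whenever both ends exist:
\begin{itemize}
\item an edge of \emph{type $e$} from $(w,z)$ to $(w,z+\one_e)$, for each $e\in E$;
\item a \emph{paying} edge from $(w,z)$ to $(w+\one_i,z-a)$, for each $i\in[k]$ and $a\in S_i$;
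\item edges from a new origin $s_i$ to all vertices with $w_i=0$, and from all vertices with $w_i=N$ to a new destination $t_i$.
\end{itemize}
The graph is acyclic, since $(|w|,|z|)$ increases lexicographically along inner edges. There are $J=(N+1)^kM(M+1)^{|E|-1}$ edges of each type $e$. We give them the latency $\ell_e(Jx/N)/N$, and all other edges the latency zero.

If an edge of type $e$ carries flow $f$, call $y=Jf/N$ its scaled flow. The edge contributes $L_e(y)/J$ to the potential and $y\ell_e(y)/J$ to the total cost. Both $L_e(y)$ and $y\ell_e(y)$ are convex and non-decreasing. By Jensen's inequality, it suffices to prove the next two claims and let $M\to\infty$.

\emph{For each feasible flow there is a feasible load $x$ of the game such that the average scaled flow on type $e$ is at least $x_e-|d|/M$.} A path of commodity $i$ has exactly $N$ paying edges that advance $w_i$. Together they spend $N\bar a$ tokens for some $\bar a\in K_i$. The path starts with at most $M$ tokens of each kind, so it has at least $N\bar a_e-M$ edges of type $e$. Summing over the flow and dividing by $N$ proves the claim.

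\emph{For each feasible load $x$ of the game there is a feasible flow whose scaled flows on type $e$ are all at most $\kappa_Mx_e$, where $\kappa_M\to1$.} Write $x=\sum_i\sum_{a\in S_i}g_{ia}a$, with $g_{ia}\geq0$ and $\sum_ag_{ia}=d_i$. For given $i$ and $a$, start at any $(w,z)$ with $w_i=0$ and $z\in\{0,\dots,M-h\}^E$. Collect the tokens $a$ in a fixed order, pay them to advance $w_i$, and do this $N$ times in all. This defines $P=(N+1)^{k-1}(M-h+1)^{|E|}$ paths, over which we spread $g_{ia}$ evenly. An edge of type $e$ lies on at most $a_e$ of them, because its position among the $a_e$ steps of type $e$ in a round determines the starting vertex. Hence the claim holds with $\kappa_M=J/(NP)\to1$.
\end{proof}

\section{Changes of the Equilibrium Latencies}

Convexity of $B$ accounts for Theorem~\ref{thm:dn}. The missing law concerns what happens when some commodities are removed.

\begin{definition}
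A function $B:\Rp^k\to\Rp$ is \emph{balanced} if for every $d$ there is $v\in\Rp^k$, called a \emph{core vector} at $d$, such that
\[
v\cdot d=B(d)\qquad\text{and}\qquad v\cdot d_I\geq B(d_I)\quad\text{for all }I\subseteq[k].
\]
\end{definition}

In other words, $B(0)=0$ and each cooperative game $I\mapsto B(d_I)$ has a nonempty core. A convex balanced function is non-decreasing, since every $d'$ with $0\leq d'\leq d$ is a convex combination of the vectors $d_I$.

\begin{lemma}\label{lem:bal}
The value of every game is balanced.
\end{lemma}
\begin{proof}
Let $x=\sum_id_ia^i$ be an equilibrium. Put $\lambda_e=L_e(x_e)/x_e$, with $\lambda_e=0$ if $x_e=0$, and put $v_i=\lambda\cdot a^i$. Then $v\cdot d=\Phi(x)$. The load $x^I=\sum_{i\in I}d_ia^i$ is feasible for $d_I$, and $x^I\leq x$. Since $L_e$ is convex and $L_e(0)=0$, we obtain $B(d_I)\leq\Phi(x^I)\leq\lambda\cdot x^I=v\cdot d_I$.
\end{proof}

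The two laws combine into one family of inequalities.

\begin{lemma}\label{lem:key}
Let $B$ be convex and balanced. For $j\in[n]$, let $\mu^j$ be a subgradient and $v^j$ a core vector at $d^j$. Then
\begin{equation}\label{eq:key}
\sum_{i\in[k]}d^j_i\,(\mu^l_i-v^j_i)_+\ \leq\ R_l:=d^l\cdot(\mu^l-v^l)\qquad\text{for all }j,l\in[n].
\end{equation}
\end{lemma}
\begin{proof}
With $I=\{i:\mu^l_i>v^j_i\}$, rearrange $v^j\cdot d^j_I\geq B(d^j_I)\geq v^l\cdot d^l+\mu^l\cdot(d^j_I-d^l)$.
\end{proof}

The main idea is to read \eqref{eq:key} as a system of capacity constraints. Given vectors that satisfy it with all $v^j\geq0$, take resources $0,1,\dots,n$, with $\ell_0\equiv1$. Let $K_i$ be the convex hull of the strategies $a^{i1},\dots,a^{in}$ defined by
\begin{equation}\label{eq:strat}
a^{ij}_0=v^j_i,\qquad a^{ij}_l=(\mu^l_i-v^j_i)_+\quad(l\in[n]).
\end{equation}
The load $x^j=\sum_id^j_ia^{ij}$ is feasible for $d^j$. For all $j,l\in[n]$ and all $a\in K_i$,
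\begin{equation}\label{eq:props}
x^j_0=d^j\cdot v^j,\qquad x^j_l\leq R_l,\qquad a_0+a_l\geq\mu^l_i.
\end{equation}
It remains to make resource $l$ expensive at load $R_l$.

\begin{theorem}\label{thm:main}
For a function $B:\Rp^k\to\Rp$, the following are equivalent.
\begin{enumerate}[(i)]
\item $B$ is a pointwise limit of values of networks with $k$ commodities.
\item $B$ is convex and balanced.
\item There are acyclic BPR networks with $k$ commodities, with no common bound on the degree, whose values and optimal costs both converge to $B$ uniformly on bounded sets.
\end{enumerate}
If $B$ is differentiable on $\Rb_{>0}^k$, the equilibrium latencies in (iii) converge to $\nabla B$ uniformly on compact subsets of $\Rb_{>0}^k$.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). By Lemmas~\ref{lem:basic} and~\ref{lem:bal}, values of networks satisfy (ii). Convexity passes to limits. So does balancedness, since we may take $v_i=0$ when $d_i=0$, and $0\leq v_i\leq B(d)/d_i$ otherwise. Hence (i) implies (ii).

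Assume (ii). Enumerate the rational points of $\Rp^k$ as $d^1,d^2,\dots$, and choose subgradients $\mu^j$ and core vectors $v^j$. Fix $n$ and let $\eta=1/n$. Let $\Gamma$ be the game \eqref{eq:strat} with
\[
\ell_l(x)=\Big(\frac{x}{R_l+\eta}\Big)^p\qquad(l\in[n]).
\]
By \eqref{eq:props}, if $p$ is large enough, then for all $j\in[n]$,
\[
\Copt^\Gamma(d^j)\leq d^j\cdot v^j+\sum_{l\in[n]}R_l\Big(\frac{R_l}{R_l+\eta}\Big)^p\leq B(d^j)+\eta.
\]
Since $\ell_j\geq1$ beyond $R_j+\eta$, we have $L_j(x)\geq x-R_j-\eta$. Thus every load $x$ feasible for $d^j$ satisfies
\[
\Phi(x)\geq x_0+x_j-R_j-\eta\geq d^j\cdot\mu^j-R_j-\eta=B(d^j)-\eta.
\]
As $B^\Gamma\leq\Copt^\Gamma$, both functions are within $1/n$ of $B$ at $d^1,\dots,d^n$. Lemma~\ref{lem:net} gives an acyclic BPR network for which both are within $2/n$. Letting $n\to\infty$ and using Lemma~\ref{lem:conv}, we obtain (iii) and the last statement.
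\end{proof}

Next, we consider finitely many distinct nonzero demand vectors $d^1,\dots,d^n$. A \emph{table} consists of numbers $\mu^j_i$ for the pairs with $d^j_i>0$. By convention, $\mu^j_i=0$ for the other pairs. The table of a game has $\mu^j_i=\mu_i(d^j)$ whenever $d^j_i>0$. We define
\[
\Tc=\{\text{tables }\mu:\ \eqref{eq:key}\text{ holds for some }v^1,\dots,v^n\in\Rp^k\}.
\]
With one auxiliary variable for each positive part, this is a linear system in $(\mu,v)$ with $O(n^2k)$ variables and constraints. Hence $\Tc$ is a polyhedral cone, and membership can be tested in polynomial time for rational data.

\begin{theorem}\label{thm:table}
Let $d^1,\dots,d^n\in\Rp^k$ be distinct and nonzero.
\begin{enumerate}[(a)]
\item The table of every network lies in $\Tc$.
\item Every point in the relative interior of $\Tc$ is exactly the table of an acyclic network with polynomial latencies of some degree.
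\item Let $\mu\in\Tc$ and $j\in[n]$, and let $\beta$ be the minimum of $d^j\cdot v^j$ subject to \eqref{eq:key} and $v\geq0$. Every network with table $\mu$ has $\Copt(d^j)\geq\beta$. There are networks with polynomial latencies whose tables tend to $\mu$ while $\Copt(d^j)$ tends to $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} to the value of a network. Replacing $\mu_i(d^l)$ by zero when $d^l_i=0$ preserves $R_l$ and does not increase the left side of \eqref{eq:key}. This proves (a). It also proves the first claim in (c), since $\Copt(d^j)\geq B(d^j)=d^j\cdot v^j$.

\emph{Strict solutions are dense.} Call a solution $(\mu,v)$ of \eqref{eq:key} strict if the inequality is strict for all $j\neq l$. The difference of its two sides is sublinear in $(\mu,v)$. Adding a positive multiple of a strict solution to any solution therefore gives a strict solution, and it suffices to find one. For $s,t\geq0$ we have $s(t-s/2)_+\leq t^2/2$, with equality only if $s=t$ or $t=0$. Thus $\mu^j=d^j$, $v^j=d^j/2$ is a solution, and its inequality $(j,l)$ is strict unless $d^l=d^j_I$ for some $I$. Another solution has $\mu^j_i=|d^j|$ for $d^j_i>0$ and $v^j_i=|d^j|/2$ for all $i$. Its inequality $(j,l)$ is strict unless $|d^j|=|d^l|$. The sum of the two is strict, because the demands are distinct.

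\emph{Strict solutions come from games.} Let $(\mu,v)$ be strict. The inequality $(j,j)$ forces $v^j_i\leq\mu^j_i$ whenever $d^j_i>0$. In the game \eqref{eq:strat}, we thus have $x^j_j=R_j$, and $x^j_l<R_l$ for $l\in[n]\setminus\{j\}$. For small $\eta>0$, put
\[
\ell_l(x)=\Big(1-\frac{R_l-x}{\eta}\Big)_+\qquad(l\in[n]).
\]
At the load $x^j$, resources $0$ and $j$ have latency one, and all others have latency zero. A strategy $a\in K_i$ costs $a_0+a_j\geq\mu^j_i$, with equality for $a^{ij}$ when $d^j_i>0$. So $x^j$ is an equilibrium load, and the game has table $\mu$. Its value at $d^j$ is $d^j\cdot v^j+L_j(R_j)$, where $0\leq L_j(R_j)\leq\eta$.

The value of this game is convex and balanced. By Theorem~\ref{thm:main} and Lemma~\ref{lem:conv}(b), there are polynomial networks whose tables tend to $\mu$ and whose optimal costs tend to this value. Since strict solutions are dense and $\eta$ is arbitrarily small, (c) follows. Moreover, the tables of polynomial networks are dense in $\Tc$.

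\emph{Exactness.} Let $\mu$ be in the relative interior of $\Tc$. By density, there are polynomial networks whose tables are the vertices of a simplex containing a closed ball $U$ of positive radius around $\mu$ in the affine hull of $\Tc$. For $y\in U$, multiply the latencies of these networks by the barycentric coordinates of $y$, and let $\Gamma_y$ be the sum of the resulting games. Its table is $y$, and its strategy sets do not depend on $y$.

Let $F_\nu(y)\in\Tc$ be the table of the $\nu$-th network that Lemma~\ref{lem:net} gives for $\Gamma_y$. The value of this network at each demand is continuous in $y$, so $F_\nu$ is continuous by Lemma~\ref{lem:conv}(b). If $y_\nu\to y$ along any subsequence, the uniformity in Lemma~\ref{lem:net} and Lemma~\ref{lem:conv}(b) give $F_\nu(y_\nu)\to y$. Hence $F_\nu$ tends to the identity uniformly on $U$. For large $\nu$, the map $y\mapsto\mu+y-F_\nu(y)$ sends $U$ into itself. By Brouwer's theorem it has a fixed point, at which $F_\nu(y)=\mu$.
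\end{proof}

Thus every closed condition on the latencies at $d^1,\dots,d^n$ that holds in all networks is a consequence of \eqref{eq:key}. When $\beta>0$, part (c) also gives the bound $\rho(d^j)\leq d^j\cdot\mu^j/\beta$. It uses only O-D demands and travel times, and it is tight in the limit.

\section{Changes of the Total Cost and the Price of Anarchy}

We now bound the degree and scale the demand uniformly. For a network of degree at most $p$, we write
\[
A_m(x)=\sum_{e\in E}b_{em}x_e^{m+1},\qquad\text{so that}\qquad\Phi(x)=\sum_{m=0}^p\frac{A_m(x)}{m+1}.
\]
The complete law resembles Theorem~\ref{thm:tk}, but it concerns $C-B$ instead of $C$.

\begin{theorem}\label{thm:ray}
A function $c:\Rb_{>0}\to\Rp$ is a pointwise limit of curves $t\mapsto C(td)$ of networks of degree at most $p$ if and only if $c$ is continuous, $b(t)=\int_0^t\frac{c(u)}{u}\du$ is finite, and $r=c-b$ satisfies
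\begin{equation}\label{eq:ray}
r(t)\leq r((1+\epsilon)t)\leq(1+\epsilon)^{p+1}r(t)\qquad\text{for all }t>0,\ \epsilon\geq0.
\end{equation}
In that case, $c$ is a locally uniform limit of the cost curves of single-commodity BPR networks of degree $p$.
\end{theorem}
\begin{proof}
For continuous $c$ with finite $b$, define $g$ by $g(t^p)=b(t)/t$. Since $r=tb'-b$,
\begin{equation}\label{eq:g}
g'(t^p)=\frac{r(t)}{p\,t^{q}}.
\end{equation}
For a network, Lemma~\ref{lem:basic} gives $b(t)=B(td)$. This function is convex, so $r$ is non-decreasing. Moreover,
\[
g(u)=\min_{x\text{ feasible for }d}\ \sum_{m=0}^p\frac{A_m(x)}{m+1}\,u^{m/p}
\]
is concave, so $r(t)/t^q$ is non-increasing. This proves \eqref{eq:ray}. If such curves $c_\nu$ converge pointwise, then so do the integrals $b_\nu$, by dominated convergence, since $c_\nu(u)/u$ is non-decreasing. The limit therefore satisfies \eqref{eq:ray}, which makes $r$ and $c$ continuous.

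Conversely, assume the conditions. By \eqref{eq:ray}, either $r\equiv0$, or $r$ is positive and locally Lipschitz. In the first case $c$ is linear, and one constant edge suffices. In the second case, put
\[
y(t)=\Big(\frac{q\,r(t)}{p}\Big)^{1/q},\qquad\beta(t)=\frac{y(t)}{t},\qquad\alpha(t)=\frac{b(t)}{t}-\frac{\beta(t)^qt^p}{q}.
\]
By \eqref{eq:ray}, $y$ is non-decreasing and $\beta$ is non-increasing. By \eqref{eq:g}, $g$ is concave and $\alpha(t)=g(u)-ug'(u)$ at $u=t^p$. Since $g\geq0$, we get $\alpha\geq0$. The three functions are locally Lipschitz. Using $(b/t)'=r/t^2=p\beta^qt^{p-1}/q$, we find $\alpha'=-y^p\beta'$ almost everywhere.

Fix a compact interval $I\subset\Rb_{>0}$. Consider one commodity and two resources with latencies $1$ and $x^p$. Let the strategy set be the convex hull of $\{(\alpha(s),\beta(s)):s\in I\}$. Suppose that a demand $t\in I$ uses $(\alpha(t),\beta(t))$. The strategy with index $s$ then costs $\alpha(s)+\beta(s)y(t)^p$. Its derivative in $s$ is almost everywhere
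\[
\beta'(s)\big(y(t)^p-y(s)^p\big),
\]
which is nonpositive for $s<t$ and nonnegative for $s>t$. So we have an equilibrium. Its potential is $t\alpha(t)+y(t)^q/q=b(t)$, and its total cost is $t\alpha(t)+y(t)^q=c(t)$. Lemmas~\ref{lem:net} and~\ref{lem:conv}, applied as $I$ exhausts $\Rb_{>0}$, complete the proof.
\end{proof}

The PoA involves the optimal cost as well, and we describe it using one resource for each degree. For a nonempty closed convex set $K\subseteq\Rp^{p+1}\setminus\{0\}$, let
\[
b_K(t)=\min_{y\in K}\sum_{m=0}^p\frac{(ty_m)^{m+1}}{m+1},\qquad o_K(t)=\min_{y\in K}\sum_{m=0}^p(ty_m)^{m+1}.
\]

\begin{theorem}\label{thm:curves}
The pointwise limits on $\Rb_{>0}$ of the curves $t\mapsto\rho(td)$ of networks of degree at most $p$ are exactly the functions $t\,b_K'(t)/o_K(t)$. Each of them is a locally uniform limit of the PoA curves of single-commodity networks of degree at most $p$.
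\end{theorem}
\begin{proof}
For $t$ in a compact subset of $\Rb_{>0}$, the minimizers defining $b_K$ and $o_K$ lie in some box $[0,\nu]^{p+1}$. There, $b_K$ and $o_K$ are the value and the optimal cost of the single-commodity game with latencies $1,x,\dots,x^p$ and strategy set $K\cap[0,\nu]^{p+1}$. Thus $b_K$ is differentiable, and Lemmas~\ref{lem:net} and~\ref{lem:conv} give the last statement.

Given a network and a demand $d$ with $\Copt(d)>0$, let
\[
K=\{y:\ \text{some }x\text{ feasible for }d\text{ has }A_m(x)^{1/(m+1)}\leq y_m\text{ for all }m\}.
\]
This set is closed and omits $0$. It is convex by Minkowski's inequality. We have $B(td)=b_K(t)$ and $\Copt(td)=o_K(t)$, so the PoA curve has the stated form.

For a sequence of networks, scale the latencies so that $o_{K_\nu}(1)=1$. Each $K_\nu$ then meets $[0,1]^{p+1}$. By the Arzel\`a--Ascoli theorem, along a subsequence the distance functions of $K_\nu$ converge to that of a nonempty closed convex set $K$. The two objectives are continuous and coercive on the orthant, so $b_{K_\nu}\to b_K$ and $o_{K_\nu}\to o_K$. In particular $o_K(1)=1$, and $0\notin K$. The derivatives converge by Lemma~\ref{lem:conv}.
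\end{proof}

Hence, for each $p$, every non-strict bound on the change of the PoA under uniform scaling passes from single-commodity to multi-commodity networks. The extension made by \citet{tk} is one instance.

Next, we show that all such bounds depend on the degree in an essential way.

\begin{theorem}\label{thm:any}
Let $D\subset\Rb_{>0}^k$ be compact, let $\rho^*:D\to[1,\infty)$ be continuous, and let $\eta>0$. For all sufficiently large $p$, some acyclic BPR network of degree $p$ with $k$ commodities satisfies $|\rho(d)-\rho^*(d)|\leq\eta$ for all $d\in D$.
\end{theorem}
\begin{proof}
By approximation, we may assume $\rho^*=\exp\phi$, where $\phi$ is smooth and positive on $\Rb^k$ and constant outside a compact set.

We first treat one direction, given by a Euclidean unit vector $w\in\Rb^k_{>0}$. The function $\phi_w(u)=\phi(\exp(u)w)$ lies between two positive constants and has a bounded derivative. Put
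\[
\sigma(u)=q-\frac{p}{\ln q}\,\phi_w(u),\qquad b(t)=\exp\int_0^{\ln t}\sigma(u)\du.
\]
Then $\sigma/q\to1$ uniformly as $p\to\infty$. For large $p$ we have $b(0+)=0$ and $r=tb'-b=(\sigma-1)b>0$, and
\[
\frac{\mathrm{d}\ln r}{\mathrm{d}\ln t}=\sigma+\frac{\sigma'}{\sigma-1}\in[0,q],
\]
because $q-\sigma\to\infty$ uniformly while $\sigma'/(\sigma-1)=O(1/\ln q)$. So \eqref{eq:ray} holds. The proof of Theorem~\ref{thm:ray} gives a single-commodity game with latencies $1$ and $x^p$ whose value is $b$ on any prescribed compact interval. We take an interval containing $w\cdot d$ and $2w\cdot d$ for all $d\in D$, and call the strategy set $K^w$.

Let $\gamma=q^{1/p}\in(1,2]$. In this game, the total cost of a load $x$ equals $\Phi(\gamma x)/\gamma$. This is the known scaling law for BPR functions \citep{ohare}. For $t=w\cdot d$, the optimal cost is therefore $o_w(t)=b(\gamma t)/\gamma$, and the PoA is
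\[
\rho_w(t)=\frac{\gamma\,t\,b'(t)}{b(\gamma t)}=\frac{\sigma(\ln t)}{q}\exp\Big(\frac{1}{\ln\gamma}\int_{\ln t}^{\ln t+\ln\gamma}\phi_w(u)\du\Big).
\]
As $p\to\infty$, we obtain $\rho_w(t)\to\rho^*(tw)$ and $o_w(t)^{1/q}\to t$, uniformly over these $t$.

Fix a small $\delta>0$ and a finite $\delta$-net $W$ of the positive unit vectors. For $w\in W$, give commodity $i$ the strategy set $w_iK^w$. The feasible loads at $d$ are then those of the single-commodity game at demand $w\cdot d$. The sum of these games has the PoA
\[
\frac{\sum_{w\in W}o_w(w\cdot d)\,\rho_w(w\cdot d)}{\sum_{w\in W}o_w(w\cdot d)}.
\]
With $\hat d=d/\|d\|_2$, we have $w\cdot d=\|d\|_2(1-\|w-\hat d\|_2^2/2)$. Some $w\in W$ is within $\delta$ of $\hat d$. Since $o_w(t)^{1/q}\to t$, the relative weight of all $w$ farther than $2\delta$ from $\hat d$ tends to zero, uniformly on $D$. The other $w$ satisfy $\|(w\cdot d)w-d\|_2\leq2\delta\|d\|_2$. Taking $\delta$ small and then $p$ large, the PoA of the sum is within $\eta/2$ of $\rho^*$ on $D$. Lemmas~\ref{lem:net} and~\ref{lem:conv} give the network.
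\end{proof}

\section{Examples and Insights}

For two commodities, balancedness says only that $B(d_1,d_2)\geq B(d_1,0)+B(0,d_2)$. Consider
\[
B(d)=\sqrt{d_1^4+d_2^4},\qquad\mu_i(d)=\frac{2d_i^3}{\sqrt{d_1^4+d_2^4}}.
\]
The map $\mu$ is the gradient of a convex function, so it satisfies Theorem~\ref{thm:dn}. It is homogeneous of degree one, so it satisfies the cost bounds of Theorem~\ref{thm:tk} for every $p$. However, $B(1,1)=\sqrt2<2=B(1,0)+B(0,1)$. No sequence of networks has this value function as its limit.

In a two-commodity example, \citet{tk} observe that under uniform growth a large increase of one latency is offset by a small increase of the other. Without a degree bound, Theorem~\ref{thm:table} gives the exact extent to which latency can be redistributed.

\begin{corollary}\label{cor:two}
Let $d\in\Rb^k_{>0}$, $\epsilon>0$ and $\mu,\mu'\in\Rp^k$. There are networks whose latencies at $d$ and $d'=(1+\epsilon)d$ tend to $\mu$ and $\mu'$ if and only if
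\[
d\cdot\mu\leq d\cdot\mu'\qquad\text{and}\qquad\sum_{i\in[k]}d_i(\mu_i-\mu'_i)_+\leq\frac{d\cdot\mu}{1+\epsilon}.
\]
\end{corollary}
\begin{proof}
Membership in $\Tc$ asks for $0\leq v\leq\mu$ and $0\leq v'\leq\mu'$ with
\[
d\cdot(\mu'-v)_+\leq d'\cdot(\mu'-v'),\qquad d'\cdot(\mu-v')_+\leq d\cdot(\mu-v).
\]
Dropping the positive parts and adding gives the first condition. The right-hand inequality, with $v\geq0$ and $v'\leq\mu'$, gives the second.

Conversely, the second condition says that $d'\cdot\min(\mu,\mu')\geq\epsilon\,d\cdot\mu$. Take $v=0$, and take $0\leq v'\leq\min(\mu,\mu')$ with $d'\cdot v'=\epsilon\,d\cdot\mu$. The right-hand inequality is then an equality, and the left-hand one is the first condition.
\end{proof}

The first condition is the lower bound on the total cost in Theorem~\ref{thm:tk}. The second one limits the paradox of \citet{fisk}. If all demands double, then commodities that bore half of the total cost can see their latencies fall almost to zero, and half is the largest such share.

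For a fixed degree, consider $c(t)=\max(t,t^{p+1})$. This curve obeys the cost bounds of Theorem~\ref{thm:tk}. Its function $r$ vanishes on $(0,1]$ and is positive afterwards, which violates \eqref{eq:ray}. More generally, integrating $(b/t)'=r/t^2$ and using \eqref{eq:ray} gives
\[
C((1+\epsilon)d)\leq(1+\epsilon)\Big[C(d)+\frac{p+1}{p}\big((1+\epsilon)^p-1\big)\big(C(d)-B(d)\big)\Big].
\]
Since $C\leq(p+1)B$, this implies the upper bound on the total cost in Theorem~\ref{thm:tk}. For $\epsilon>0$, it is strictly stronger unless every edge used at equilibrium has a latency of the form $b_{ep}x^p$.

\section{Discussion on the Hardness of a Degree Bound}

Theorem~\ref{thm:table} allows arbitrary demands and has no degree bound. Theorem~\ref{thm:ray} has a degree bound and allows only uniform scaling. One may hope for a tractable list of laws with both features. We rule this out, unless $\mathrm{P}=\mathrm{NP}$, using the following result.

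\begin{theorem}[\citealp{petrank}]\label{thm:petrank}
There is $\epsilon_0>0$ for which it is NP-hard to distinguish $3$-colorable graphs from graphs in which every assignment of three colors leaves at least an $\epsilon_0$ fraction of the edges monochromatic.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every fixed $p\geq1$ there is $\delta>0$ such that, given demands $d^1,\dots,d^n$ and a table $\mu$, with $k$ and $n$ part of the input, it is NP-hard to distinguish the following cases:
\begin{enumerate}[(i)]
\item $\mu$ is the table of a network in which each latency function is $0$ or $x^p$;
\item every network of degree at most $p$ has $|C(d^j)-d^j\cdot\mu^j|>\delta$ for some $j$.
\end{enumerate}
This holds even if $\mu\in\Tc$, the demands are integral with $|d^j|\leq9$, and $\mu^j_i\in\{1,2^p,3^p\}$ whenever $d^j_i>0$.
\end{theorem}
\begin{proof}
Let $H$ be a graph with at least one edge. For each color $c\in\mathbb{Z}_3$, we create a commodity $(u,c)$ for each vertex $u$ and a commodity $(uu',c)$ for each edge $uu'$. We call the following sets \emph{triples}:
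\[
T_u=\{(u,0),(u,1),(u,2)\},\qquad T_{uu',c}=\{(u,c),(u',c),(uu',c)\}.
\]
Fix one triple $T_*$. For each commodity $i$ and each triple $T$, we prescribe the following data, in which all commodities with positive demand have the same latency:
\[
\begin{array}{l|cccc}
\text{demand}&\one_i&\one_T&\one_T+\one_{T_*}&3\cdot\one_T\\\hline
\text{latency}&1&1&2^p&3^p\\
\text{total cost}&1&3&3\cdot2^q&3\cdot3^q
\end{array}
\]
The latency is a non-decreasing function of the total demand. One edge shared by all commodities therefore produces this table, and $\mu\in\Tc$.

Suppose that $\chi$ is a proper coloring of $H$. Take three disjoint edges with latency $x^p$, indexed by $\mathbb{Z}_3$. Using private terminals and connectors of zero latency, attach $(u,c)$ to the edge $\chi(u)+c$. Attach $(uu',c)$ to the edge used by neither $(u,c)$ nor $(u',c)$. Every triple uses each of the three edges once, so (i) holds.

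Now suppose that a network of degree at most $p$ matches all total costs within $\delta\leq1/7$. We find a coloring of $H$ with an $O(\delta)$ fraction of monochromatic edges, where the implied constants depend only on $p$. For small $\delta$, Theorem~\ref{thm:petrank} then completes the proof.

Let $\|z\|=(\sum_eb_{ep}|z_e|^q)^{1/q}$ and $A_<=\sum_{m<p}A_m$. Every load $z$ feasible for $d$ satisfies
\begin{equation}\label{eq:test}
C(d)\leq qB(d)\leq q\Phi(z)\leq\|z\|^q+qA_<(z).
\end{equation}
For each triple $T$, let $x^T=\sum_{i\in T}a^{T,i}$ be an equilibrium for $\one_T$, where $a^{T,i}\in K_i$.

\emph{The terms of lower degree are negligible.} For $m<p$ we have $3^{m+1}/(m+1)\leq\frac23\cdot3^q/q$. The data at $\one_T$ and $3\cdot\one_T$ thus give
\[
\|x^T\|^q+A_<(x^T)\leq3+\delta,\qquad
3\cdot3^q-\delta\leq q\Phi(3x^T)\leq3^q\big(\|x^T\|^q+\tfrac23A_<(x^T)\big).
\]
Hence $A_<(x^T)\leq6\delta$. Since $C(\one_T)\geq3-\delta$, also $\|x^T\|^q\geq2$. The function $A_<$ is convex and non-decreasing, and $A_<(2z)\leq2^qA_<(z)$. So $A_<(z)=O(\delta)$ whenever $0\leq z\leq x^T+x^{T'}$ for two triples $T,T'$.

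\emph{The commodities of a triple are almost disjoint.} By \eqref{eq:test} at $\one_i$, we have $\|a^{T,i}\|^q\geq1-O(\delta)$. For $s,t\geq0$, the binomial theorem gives $(s+t)^q\geq s^q+t^q+\min(s,t)^q$. For distinct $i,i'\in T$, it follows that
\[
\|\min(a^{T,i},a^{T,i'})\|^q+\sum_{j\in T}\|a^{T,j}\|^q\leq\|x^T\|^q\leq3+\delta.
\]
Therefore
\begin{equation}\label{eq:disj}
\|a^{T,i}\|^q\leq1+O(\delta),\qquad\|\min(a^{T,i},a^{T,i'})\|^q=O(\delta).
\end{equation}

\emph{Different triples almost agree.} Let $i\in T\cap T'$. Applying \eqref{eq:test} at $\one_i$ and at $\one_T+\one_{T_*}$ gives
\[
\Big\|\frac{a^{T,i}+a^{T',i}}{2}\Big\|^q\geq1-O(\delta),\qquad\Big\|\frac{x^T+x^{T_*}}{2}\Big\|^q\geq3-O(\delta).
\]
Clarkson's inequality for $q\geq2$ states that $\|\frac{y+z}{2}\|^q+\|\frac{y-z}{2}\|^q\leq\frac12(\|y\|^q+\|z\|^q)$. It yields
\begin{equation}\label{eq:agree}
\|a^{T,i}-a^{T',i}\|^q=O(\delta),\qquad\|x^T-x^{T_*}\|^q=O(\delta).
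\end{equation}

\emph{A random edge of the network colors $H$.} Choose $e\in E$ with probability proportional to $b_{ep}(x^{T_*}_e)^q$. Give each vertex $u$ a color $c$ that maximizes $a_e^{T_u,(u,c)}$, so that $x^{T_u}_e\leq3a_e^{T_u,(u,c)}$. Fix an edge $uu'$ of $H$ and a color $c$, and let $T=T_{uu',c}$. If both ends receive color $c$, then $x_e^{T_*}\leq z_e$, where
\[
z_e=3\min\big(a_e^{T,(u,c)},a_e^{T,(u',c)}\big)+\sum_{w\in\{u,u'\}}\Big(3\big|a_e^{T_w,(w,c)}-a_e^{T,(w,c)}\big|+\big|x_e^{T_w}-x_e^{T_*}\big|\Big).
\]
This event has probability at most $\|z\|^q/\|x^{T_*}\|^q$, which is $O(\delta)$ by \eqref{eq:disj} and \eqref{eq:agree}. Summing over the three colors, the expected fraction of monochromatic edges is $O(\delta)$. Some choice of $e$ does at least as well.
\end{proof}

For $p=1$, it is thus easy to test whether O-D data can be approximated by some network, but NP-hard to test whether they can be approximated by an affine one. The reduction uses many commodities and demands that are not proportional. We do not know whether the problem remains hard for a fixed number of commodities, or for the individual latencies under uniform scaling.

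\end{document}
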